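\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Kinf}{\mathcal{K}_\infty}
\newcommand{\A}{\mathcal{A}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ul}{\underline}
\newcommand{\ol}{\overline}
\DeclareMathOperator{\id}{id}

\title{Converse discrete-time ISS small-gain theorems with finite memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite-step small-gain conditions are known to be necessary for input-to-state stability (ISS) of a network if one fixed number of steps overcomes the overshoot at every signal level. For compact target sets, this paper removes that hypothesis at all bounded levels by letting each subsystem's storage function depend on finitely many of its own past states. The conditions are then necessary and sufficient among networks that satisfy them for large signals and are real analytic near an analytic target set. For stability of the origin, the memory can be chosen independently of the decay rate. It depends only on dimension and degree for rational networks, and $\ell$ past states suffice for a generic smooth, fully coupled network of $\ell$ subsystems, unless the large-signal conditions already use more. The value $\ell$ is optimal for $\ell\ge2$ subsystems of equal dimension. Counterexamples show that the memory, the regularity assumption, the large-signal hypothesis and compactness cannot be omitted.
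\end{abstract}

\begin{IEEEkeywords}
interconnected discrete-time systems, small-gain theorems, converse Lyapunov theorems, input-to-state stability
\end{IEEEkeywords}

\section{Introduction}

Small-gain theorems deduce stability of a network from one storage function per subsystem and a condition on the gains between them \cite{DRW}. In their classic form they require every subsystem to be input-to-state stable (ISS). This requirement disappears if the storage functions are compared only after $M$ steps, an idea that originates with Aeyels and Peuteman \cite{AP}. One may then ask whether \emph{every} stable network satisfies such conditions.

Gielen and Lazar \cite{GL} proved this for exponential stability. Geiselhart \emph{et al.} \cite{GLW} treated asymptotic stability under a decay hypothesis, and Geiselhart and Wirth \cite{GW} treated exponential ISS. The most general converse for finite networks that we know of is due to Noroozi, Geiselhart, Gr\"une, R\"uffer and Wirth \cite[Theorem~11]{N}. It concerns ISS with respect to a measurement function $\omega$ ($\omega$ISS). It assumes a max-form Lyapunov function whose lower bound $\ul a$, upper bound $\ol a$ and decay function $a$ satisfy
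\begin{equation}\label{eq:old}
a^{M}(s)<\ul a\big(\ol a^{-1}(s)/c\big)\qquad\text{for all }s>0,
\end{equation}
where $c\ge1$ is a norm constant. Thus $M$ steps must overcome the overshoot at all levels, which is a severe restriction when convergence is not exponential. The later extension to infinite networks \cite{NMW} proves necessity for exponential ISS. Recent work on distributed control invokes the converse under the hypothesis of \cite{GLW}, see \cite{NS}, and \cite{RP} gives sufficient finite-horizon conditions for fixed-time ISS.

We show that \eqref{eq:old} cannot simply be deleted: a rational ISS network of two scalar subsystems violates the conditions of \cite{N} for every $M$ and every choice of storage functions. We therefore let each storage function depend on the current state and the $L$ preceding states of its own subsystem. It uses no information about other subsystems or the input, and $L$ and $M$ are constants. The case $L=0$ is that of \cite{N}.

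Our main result, Theorem~\ref{thm:main}, concerns compact target sets. In place of \eqref{eq:old} it assumes only that the small-gain conditions hold for large signals. This follows from \eqref{eq:old} for large $s$, and it is necessary for the conclusion. Finite memory then suffices for networks that are analytic near an analytic target set. When the target is the origin, the memory is uniformly bounded for rational networks of given dimension and degree. For generic smooth, fully coupled networks the number $\ell$ of subsystems is enough, whatever their dimensions. In the last two cases the large-signal step $M$ is retained. Theorem~\ref{thm:sharp} shows that $\ell$ is optimal for subsystems of equal dimension. For scalar subsystems and one critical mode with nonzero participation factors, Theorem~\ref{thm:zero} decides exactly when no memory is needed. Unlike \cite{N}, our converse does not cover general closed sets, and Example~\ref{ex:limits} shows that it cannot. Two classes of closed-set problems are treated separately.

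Several ingredients come from earlier work. Lyapunov functions built from several consecutive states appear in \cite{AhP}, and storage functions involving derivatives of the signals appear for linear interconnections in \cite{WT}. The use of Noetherian rings to bound observation times goes back to Sontag \cite{S79}. The dimension count in the appendix is in the spirit of the generic observability theorems of Takens \cite{T} and Aeyels \cite{A}, although here no fixed subsystem has to reconstruct the state.

Section~\ref{sec:not} fixes notation, and Section~\ref{sec:cond} introduces the conditions. The converse is proved in Section~\ref{sec:conv}, and its limits are determined in Section~\ref{sec:sharp}. Applications and conclusions follow in Sections~\ref{sec:app} and~\ref{sec:concl}.

\section{Notation}\label{sec:not}

We write $|\cdot|$ for the Euclidean norm and $\norm{u}=\sup_k|u(k)|$ for the norm of a bounded input. The classes $\K$, $\Kinf$ and $\mathcal{KL}$ have their usual meaning, and $\alpha<\id$ means $\alpha(s)<s$ for $s>0$. Powers of maps denote iterates. A \emph{measurement function} is a continuous nonnegative function. It is a \emph{proper indicator} for a nonempty compact set if it vanishes exactly on that set and is radially unbounded. Two proper indicators for the same set bound each other through $\Kinf$ functions.

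A map is \emph{rational of degree at most $d$} if it equals $P/Q$, where $P$ is a polynomial map, $Q$ is a polynomial without real zeros, and both have degree at most $d$.

Let $\mathcal F$ be the set of continuous maps $f\colon\R^n\to\R^n$ with $f(0)=0$ that are $C^\infty$ off the origin. We give it the strong Whitney topology of $C^\infty(\R^n\setminus\{0\},\R^n)$. It is open in that space and hence a Baire space \cite[Ch.~2]{H}. A subset is \emph{residual} if it contains a countable intersection of open dense sets. Small perturbations in this topology can be forced to vanish arbitrarily fast at the origin, so genericity does not impose exponential decay.

\section{Small-Gain Conditions with Memory}\label{sec:cond}

Consider the network
\begin{equation}\label{eq:sys}
x_i(k+1)=g_i(x(k),u(k)),\qquad i=1,\dots,\ell,
\end{equation}
with $x_i\in\R^{n_i}$, $x=(x_1,\dots,x_\ell)\in\R^n$, $u(k)\in\R^m$ and continuous $g=(g_1,\dots,g_\ell)$. We put $\xi=x(0)$ and $f=g(\cdot,0)$, and write $f_i^k$ for the $i$th block of $f^k$. Given measurement functions $\omega_i$ on $\R^{n_i}$, let $\omega(x)=\max_i\omega_i(x_i)$. Any other monotonic norm in place of the maximum gives the same stability notion.

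The network is \emph{$\omega$ISS} if, for some $\beta\in\mathcal{KL}$ and $\gamma\in\K$, all solutions satisfy
\begin{equation}\label{eq:iss}
\omega(x(k))\le\max\{\beta(\omega(\xi),k),\gamma(\norm u)\}.
\end{equation}
For $\omega_i=|\cdot|$ this is ISS. The map $g$ is \emph{$\K$-bounded} if $\omega(g(\xi,\mu))\le\kappa(\omega(\xi))+\kappa(|\mu|)$ for some $\kappa\in\Kinf$ and all $\xi,\mu$. This is implied by \eqref{eq:iss}.

Fix an integer $L\ge0$. The \emph{record} held by subsystem $i$ at time $k+L$ is
\[
z_i(k)=(x_i(k),\dots,x_i(k+L)).
\]
For a record $z$, let $\omega_i(z)$ be the maximum of $\omega_i$ over its entries. With zero input, $z_i(0)$ equals
\[
\Phi_i(\xi)=(\xi_i,f_i(\xi),\dots,f_i^L(\xi)).
\]

\begin{definition}\label{def:cert}
A \emph{practical certificate} with memory $L$ and step $M\ge1$ consists of continuous functions $W_i\colon\R^{(L+1)n_i}\to\R_{\ge0}$, functions $\ul\alpha,\ol\alpha,\gamma_u\in\Kinf$, gains $\gamma_{ij}\in\Kinf\cup\{0\}$ and a number $r\ge0$ with the following properties. For all $i$ and $z$,
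\begin{equation}\label{eq:bounds}
\ul\alpha(\omega_i(z))\le W_i(z)\le\ol\alpha(\omega_i(z)).
\end{equation}
For all $i$ and all solutions,
\[
W_i(z_i(M))\le\max\big\{\max_j\gamma_{ij}(W_j(z_j(0))),\gamma_u(\norm u),r\big\}.
\]
For all $i_1,\dots,i_p$ with $1\le p\le\ell$,
\[
\gamma_{i_1i_2}\circ\gamma_{i_2i_3}\circ\dots\circ\gamma_{i_pi_1}<\id .
\]
If $r=0$, we speak of a \emph{certificate}.
\end{definition}

Certificates with memory $0$ are exactly the conditions of \cite[Assumption~9 and Theorem~10]{N}.

By \cite[Theorem~5.5]{R}, the cycle condition yields $\sigma_i\in\Kinf$ with $\sigma_i^{-1}\circ\gamma_{ij}\circ\sigma_j<\id$ for all $i,j$. Replace $W_i$ by $\sigma_i^{-1}\circ W_i$ and adjust the other data. Then $V(k)=\max_iW_i(z_i(k))$ satisfies
\begin{equation}\label{eq:normal}
V(k+M)\le\max\{\alpha(V(k)),\gamma_u(\norm u),r\}
\end{equation}
with $\alpha\in\Kinf$ and $\alpha<\id$, and $r=0$ is preserved. Conversely, \eqref{eq:bounds} and \eqref{eq:normal} give Definition~\ref{def:cert} with $\gamma_{ij}=\alpha$. We always use this normal form. It remains valid with the same data if $M$ is replaced by a multiple. It also remains valid if $L$ is increased, on taking the maximum of $W_i$ over consecutive subrecords.

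\begin{theorem}\label{thm:direct}
Let the $\omega_i$ be any measurement functions. If $g$ is $\K$-bounded and \eqref{eq:sys} has a certificate, then \eqref{eq:sys} is $\omega$ISS.
\end{theorem}

\begin{proof}
Iterating $\K$-boundedness gives $\vartheta\in\Kinf$ with $\omega(x(k))\le\vartheta(\max\{\omega(\xi),\norm u\})$ for $k\le L+M$. Hence $V(0)\le\ol\alpha\circ\vartheta(\max\{\omega(\xi),\norm u\})$. For $p=\lfloor k/M\rfloor$ we have
\begin{align*}
V(pM)&\le\max\{\alpha^p(V(0)),\gamma_u(\norm u)\},\\
\omega(x(k))&\le\vartheta\big(\max\{\ul\alpha^{-1}(V(pM)),\norm u\}\big).
\end{align*}
Since $\alpha^p$ decreases pointwise to zero, \eqref{eq:iss} follows.
\end{proof}

The statement of \cite[Theorem~10]{N} does not list $\K$-boundedness, but it is needed: consider $g(x_a,x_b)=(x_b,0)$ with $\ell=1$, $W_1=\omega=|x_a|$ and $M=2$.

\begin{remark}\label{rem:old}
Suppose that the Lyapunov function in \cite[Theorem~11]{N} satisfies \eqref{eq:old} only for large $s$. Scale the $\omega_i$ so that the monotonic norm used there equals one on the coordinate vectors. Then
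\[
\omega(x(M))\le\max\{\chi(\omega(\xi)),\gamma_u(\norm u)\}
\]
for some $\gamma_u$, where $\chi(s)=\ul a^{-1}\circ a^M\circ\ol a(cs)$ satisfies $\chi(s)<s$ on some interval $[r,\infty)$, $r>0$. Replacing $\chi$ by a linear function on $[0,r]$ shows that $W_i=\omega_i$ is a practical certificate with memory $0$ and step $M$.
\end{remark}

\section{Converse Theorems for $\omega$ISS Networks}\label{sec:conv}

In this section each $\omega_i$ is a proper indicator for a compact set $\A_i$, and $\A=\A_1\times\dots\times\A_\ell$.

\begin{theorem}\label{thm:main}
Let \eqref{eq:sys} be $\omega$ISS and have a practical certificate with memory $L_0$ and step $M_0$. Let $\lambda\in(0,1)$. In each of the following cases there is a certificate with memory $\max\{L_0,L\}$, step $M$ and gains $\gamma_{ij}=\lambda\id$.
\begin{enumerate}
\item[(i)] The map $f$ is real analytic near $\A$, and each $\A_i$ is the zero set of a real analytic function on $\R^{n_i}$. Here $L$ is some integer and $M$ is some multiple of $M_0$. If $f$ is analytic on $\R^n$, one can take $M=M_0$.
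\item[(ii)] $\A=\{0\}$ and $f$ is rational of degree at most $d$. Here $M=M_0$, and $L=L(n,d)$ depends only on $n$ and $d$.
\item[(iii)] $\A=\{0\}$ and $f\in\mathcal G$, where $\mathcal G\subset\mathcal F$ is a residual set that depends only on $n_1,\dots,n_\ell$. Here $M=M_0$ and $L=\ell$.
\end{enumerate}
\end{theorem}

Only continuity is required of $g$ in the input. Cases (i) and (ii) allow every interconnection graph, whereas in (iii) each $f_i$ may depend on the whole state. By Remark~\ref{rem:old}, the theorem applies with $L_0=0$ whenever \eqref{eq:old} holds for large $s$. Together with Theorem~\ref{thm:direct} it gives an exact characterization.

\begin{corollary}\label{cor:iff}
Let $g$ be $\K$-bounded. In each of the cases (i)--(iii), the network has a certificate if and only if it is $\omega$ISS and has a practical certificate.
\end{corollary}

For the rest of the section, the network is $\omega$ISS and a practical certificate is fixed, with lower bound $\ul\alpha$ and constant $r$. Let $\Omega$ be the closure of
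\[
\textstyle\bigcup_{k\ge0}f^k\big(\{\xi:\ul\alpha(\omega(\xi))\le r+2\}\big).
\]
By \eqref{eq:iss}, $\Omega$ is compact, $f(\Omega)\subset\Omega$ and $f(\A)\subset\A$. Increasing the memory or multiplying the step does not change $\Omega$.

\subsection{From witnesses to certificates}

\begin{definition}
Let $N\supset\A$ be compact with $f^M(N)\subset N$. Property $\mathrm P(L,M)$ holds on $N$ if there is a continuous $F\colon N\to\R_{\ge0}$, vanishing exactly on $\A$, such that every $\xi\in N\setminus\A$ has a \emph{witness}. This is an index $i$ with $\omega_i(\Phi_i(\xi))>0$ and
\[
F(\eta)>F(f^M(\xi))\quad\text{for all }\eta\in N\text{ with }\Phi_i(\eta)=\Phi_i(\xi).
\]
\end{definition}

The property persists when $L$ is increased. Taking $\eta=\xi$ shows that $F\circ f^M<F$ off $\A$.

\begin{lemma}\label{lem:cert}
Let $L\ge L_0$ and let $M$ be a multiple of $M_0$. If $\mathrm P(L,M)$ holds on $\Omega$, then for every $\lambda\in(0,1)$ there is a certificate with memory $L$, step $M$ and gains $\lambda\id$.
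\end{lemma}

\begin{proof}
Scale $F$ so that $F\le1$.

\emph{a) Bounded levels.} We construct continuous functions $w_i\colon\R^{(L+1)n_i}\to[0,1]$, vanishing exactly on $\A_i^{L+1}$, with
\begin{equation}\label{eq:w}
F(f^M(\xi))<\max_iw_i(\Phi_i(\xi))\le F(\xi),\quad\xi\in\Omega\setminus\A .
\end{equation}
Since $\omega_i(\Phi_i(\xi))\le\beta(\omega(\xi),0)$ and $\Omega$ is compact, there is $a_0\in\K$ with $a_0\le1$ and $a_0\circ\omega_i\circ\Phi_i\le F$ on $\Omega$ for all $i$.

Let $\xi\in\Omega\setminus\A$ have witness $i$. Choose $c$ strictly between $F(f^M(\xi))$ and the minimum of $F$ on the compact set $\{\eta\in\Omega:\Phi_i(\eta)=\Phi_i(\xi)\}$. Then $c<F(\xi)$, and $\Phi_i(\xi)$ lies outside the compact set
\[
\A_i^{L+1}\cup\Phi_i(\{\eta\in\Omega:F(\eta)\le c\}).
\]
Take a continuous function $b_\xi$ with values in $[0,c]$ that vanishes on this set and equals $c$ at $\Phi_i(\xi)$. Then $b_\xi\circ\Phi_i\le F$ on $\Omega$, and $b_\xi\circ\Phi_i>F\circ f^M$ on a neighborhood of $\xi$ in $\Omega$.

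For each integer $p\ge0$, cover the compact set $\{2^{-p-1}\le F\le2^{-p}\}$ by finitely many such neighborhoods with $\xi$ in that set. Let $w_i$ be the supremum of $a_0\circ\omega_i$ and all selected $b_\xi$ with witness $i$. The functions selected at stage $p$ are at most $2^{-p}$. So $w_i$ is a uniform limit of finite maxima and is continuous, and \eqref{eq:w} holds.

\emph{b) Adding the large levels.} Denote the functions of the practical certificate, extended to memory $L$, by $R_i$, and its data in \eqref{eq:normal} by $\chi$, $\gamma_R$ and $r$. Define
\[
W_i=\max\{w_i,R_i-r\}.
\]
This is a proper indicator for $\A_i^{L+1}$, so bounds of the form \eqref{eq:bounds} hold. Let $V(k)=\max_iW_i(z_i(k))$. Since $R_i(z_i(0))\le V(0)+r$, every solution satisfies
\begin{equation}\label{eq:large}
V(M)\le\max\{1,\chi(V(0)+r)-r,\gamma_R(\norm u)\},
\end{equation}
and $V(0)\le2$ implies $\xi\in\Omega$. If $u=0$ and $0<V(0)\le2$, then \eqref{eq:w} gives
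\[
V(M)\le\max\{F(f^M(\xi)),\chi(V(0)+r)-r\}<V(0).
\]
If $u=0$ and $V(0)=0$, then $\xi\in\A$ and $V(M)=0$.

\emph{c) The gains.} Let $\alpha_1(s)$ be the maximum of $V(M)$ over zero-input solutions with $V(0)\le\min\{s,2\}$. Put $\alpha_0(s)=\alpha_1(s)$ for $s<2$, and
\[
\alpha_0(s)=\max\{\alpha_1(s),1,\chi(s+r)-r\}\quad\text{for }s\ge2 .
\]
By compactness and b), $\alpha_0$ is upper semicontinuous and $\alpha_0<\id$. Hence there is $\alpha\in\Kinf$ with $\alpha_0<\alpha<\id$: insert a continuous function between $\alpha_0$ and $\id$ on $(0,\infty)$, take its running maximum, and average with $\id$.

Let $\gamma_0(t)$ be the supremum of $V(M)$ over all solutions with $\norm u\le t$ and $V(M)>\alpha(V(0))$, and zero if there are none. Those with $V(0)\ge2$ satisfy $V(M)\le\gamma_R(t)$ by \eqref{eq:large}. The others start in $\Omega$. As $V(0)$ and $V(M)$ depend continuously on $\xi$ and finitely many input values, $\gamma_0(t)$ is finite.

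Consider solutions of the second kind with $\norm u\to0$. Every limit point is a zero-input solution with $V(0)\le2$ and $\alpha(V(0))\le V(M)\le\alpha_0(V(0))$. This forces $V(0)=V(M)=0$. Therefore $\gamma_0(t)\to0$ as $t\to0$, and the nondecreasing function $\gamma_0$ is bounded by some $\gamma_u\in\Kinf$. This proves \eqref{eq:normal} with $r=0$.

Finally, extend an increasing homeomorphism $\rho\colon[\alpha(1),1]\to[\lambda,1]$ to a $\Kinf$ function by the rule $\rho\circ\alpha=\lambda\rho$. The functions $\rho\circ W_i$ have gains $\lambda\id$.
\end{proof}

If a larger step is acceptable, witnesses are needed only near $\A$.

\begin{lemma}\label{lem:local}
If $\mathrm P(L,M_1)$ holds on a compact neighborhood $N$ of $\A$, then $\mathrm P(L,M)$ holds on $\Omega$ for all large multiples $M$ of $M_1$.
\end{lemma}

\begin{proof}
Choose $0<\delta<\min_{\partial N}F$. Put $\tilde F=\min\{F,\delta\}$ on $N$ and $\tilde F=\delta$ elsewhere. This function is continuous. If $0<\tilde F(\xi)<\delta$, then $\tilde F(f^M(\xi))\le F(f^{M_1}(\xi))<\delta$, so the witness of $\xi$ for $F$ is also one for $\tilde F$.

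There are $\varepsilon,\varepsilon'>0$ such that $\tilde F=\delta$ implies $\omega\ge\varepsilon$, and $\omega\ge\varepsilon$ implies $\tilde F\ge\varepsilon'$. By \eqref{eq:iss}, $\tilde F\circ f^M<\varepsilon'$ on $\Omega$ for large $M$. If $\tilde F(\xi)=\delta$, any index with $\omega_i(\xi_i)\ge\varepsilon$ is then a witness.
\end{proof}

\subsection{Analytic and rational networks}

By \cite[Proposition~7]{S98} there are $\ul\rho,\ol\rho\in\Kinf$ with $\ul\rho(\beta(s,k))\le4^{-k}\ol\rho(s)$. We apply a standard converse Lyapunov construction, see e.g.\ \cite{KT}, to each subsystem separately:
\[
U_i(\xi)=\sup_{k\ge0}2^k\ul\rho\big(\omega_i(f_i^k(\xi))\big),\qquad U=\max_iU_i .
\]
The $k$th term is at most $2^{-k}\ol\rho(\omega(\xi))$. Hence $U_i$ is continuous, and
\begin{equation}\label{eq:U}
\ul\rho(\omega_i(\xi_i))\le U_i(\xi)\le\ol\rho(\omega(\xi)),\qquad U_i\circ f\le\tfrac12U_i .
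\end{equation}

\begin{lemma}\label{lem:det}
Let $N\supset\A$ be compact with $f(N)\subset N$. Suppose that for all $i$ and $\xi,\eta\in N$,
\begin{align}
\Phi_i(\xi)=\Phi_i(\eta)&\ \Rightarrow\ f_i^k(\xi)=f_i^k(\eta)\ \text{ for all }k,\label{eq:D1}\\
\omega_i(\Phi_i(\xi))=0&\ \Rightarrow\ \omega_i(f_i^k(\xi))=0\ \text{ for all }k.\label{eq:D2}
\end{align}
Then $\mathrm P(L,M)$ holds on $N$ for every $M$. If $\A=\{0\}$, then \eqref{eq:D1} implies \eqref{eq:D2}.
\end{lemma}

\begin{proof}
Take $F=U$. For $\xi\in N\setminus\A$ choose $i$ with $U_i(\xi)=U(\xi)>0$. By \eqref{eq:D2}, $\omega_i(\Phi_i(\xi))>0$. If $\Phi_i(\eta)=\Phi_i(\xi)$, then \eqref{eq:D1} and \eqref{eq:U} give $U(\eta)\ge U_i(\eta)=U(\xi)>U(f^M(\xi))$. For the last claim take $\eta=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, cases (i) and (ii)]
(i) Frisch's theorem \cite{F} states that the germs of real analytic functions along a compact semianalytic set, such as a closed cube, form a Noetherian ring. Cover a compact subset of an open set $O$ by finitely many cubes in $O$. It follows that, on this subset, the common zeros of a sequence of analytic functions on $O$ are those of finitely many members.

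For small $\delta>0$, the map $f$ is analytic on the open set $O=\{U<2\delta\}$, and $f(O)\subset O$. So all iterates are analytic on $O$. Let $N=\{U\le\delta\}$, and let $\A_i$ be the zero set of the analytic function $h_i$. Apply the preceding observation to the sequence $|f_i^k(\xi)-f_i^k(\eta)|^2$ on $N\times N$ and to the sequence $h_i\circ f_i^k$ on $N$. This gives \eqref{eq:D1} and \eqref{eq:D2} for some $L$. Lemmas~\ref{lem:det}, \ref{lem:local} and~\ref{lem:cert} yield the certificate. If $f$ is analytic everywhere, take $O=\R^n$ and $N=\Omega$. Then Lemma~\ref{lem:local} is not needed, and $M=M_0$.

(ii) Treat the coefficients $\theta$ of $P$ and $Q$ as variables. Define polynomials in $(\theta,\xi)$ by $P_0=\xi$, $Q_0=1$ and
\[
P_{k+1}=(Q_k)^d\,P(P_k/Q_k),\quad Q_{k+1}=(Q_k)^d\,Q(P_k/Q_k),
\]
where $(Q_k)^d$ is an ordinary power. If $Q$ has no real zeros, then neither has $Q_k$, and $f^k=P_k/Q_k$. Thus $f_i^k(\xi)=f_i^k(\eta)$ means that
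\[
P_{k,i}(\theta,\xi)Q_k(\theta,\eta)-P_{k,i}(\theta,\eta)Q_k(\theta,\xi)=0 .
\]
By Hilbert's basis theorem, the ideal in $\R[\theta,\xi,\eta]$ generated by the entries of the left-hand sides for all $k$ is generated by those with $k\le L$, for some $L$. Let $L(n,d)$ be such a number for all $i$ and all the finitely many decompositions of total dimension at most $n$. Then \eqref{eq:D1} holds on $\R^n$. Lemmas~\ref{lem:det} and~\ref{lem:cert} finish the proof.
\end{proof}

\subsection{Generic networks}

Now let $\A=\{0\}$ and $L=\ell$. A single record of this length need not determine the future of its subsystem, so we examine all records together. A \emph{configuration} is a tuple $(\xi,\eta^1,\dots,\eta^\ell)$ of states with $\Phi_i(\eta^i)=\Phi_i(\xi)$ for all $i$. Put $y=f^L(\xi)$ and $y^i=f^L(\eta^i)$. The configuration is \emph{exceptional} if $y\ne0$ and $y^i\ne y$ for every $i$.

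Lemma~\ref{lem:exc} in the appendix shows that, for $f\in\mathcal G$, one exceptional configuration never leads to another. We use this to adapt a Lyapunov function to all of them.

\begin{proof}[Proof of Theorem~\ref{thm:main}, case (iii)]
By \eqref{eq:iss}, $f$ has no nonzero periodic point. All configurations in this proof lie in $\Omega^{\ell+1}$.

\emph{a) An auxiliary inclusion.} Call an index $i$ \emph{admissible} for a configuration if $\omega(y^i)\ge\omega(y)/2$ and
\[
|y^i-y|\le|y^j-y|\quad\text{whenever }\omega(y^j)>\omega(y)/2 .
\]
This is a closed condition. Since $y^j$ and $y$ have the same $j$th block, $\max_j\omega(y^j)\ge\omega(y)$. So an admissible index exists if $y\ne0$.

Define a set-valued map $G$ on $\R^n$ as follows. Its graph consists of the graph of $f$ and all pairs $(y^i,f(y))$ arising from a configuration with admissible index $i$. These pairs form a compact set. Hence $G$ has nonempty values and a closed graph, and it is locally bounded. Also $G(0)=\{0\}$.

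Call a step from $x$ to $x'\in G(x)$ \emph{irregular} if $x'\notin\{f(x),0\}$. Such a step comes from an exceptional configuration. Indeed, $y\ne0$, and $y^j=y$ for some $j$ would force $x=y^i=y$.

A solution of $x^+\in G(x)$ has at most one irregular step. Otherwise, take two consecutive ones. The solution is nonzero between them and therefore follows $f$. The second step then starts at $f^t(\xi)$ with $t>L$, where $\xi$ belongs to the configuration of the first step. This contradicts Lemma~\ref{lem:exc}.

An irregular step satisfies $\omega(x')\le\beta(2\omega(x),1)$. Together with \eqref{eq:iss}, this shows that the origin is stable for $G$ and attracts all solutions. For a locally bounded map with closed graph and nonempty values, these two properties imply the existence of a proper indicator $V_G$ for $\{0\}$ with
\[
V_G(x')\le\tfrac12V_G(x)\qquad\text{for all }x'\in G(x).
\]
This is the converse Lyapunov theorem for difference inclusions, see \cite{KT} and \cite[Ch.~7]{GST}.

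\emph{b) Witnesses.} Choose $\psi\in\Kinf$ with $\psi\circ\omega\le V_G$, and put
\[
E(\xi)=\max_{0\le k\le L}2^{k-L}\psi\big(\omega(f^k(\xi))\big),\quad
F=\max\{V_G\circ f^L,E\}.
\]
The function $F$ is continuous and vanishes only at zero. For every configuration,
\[
F(f(\xi))\le\max\{V_G(f(y)),\tfrac12E(\xi)\}.
\]
Equality of the records gives $E(\xi)\le\max_iE(\eta^i)$. Moreover, either $y=0$, or $V_G(f(y))\le\frac12V_G(y^i)$ for an admissible $i$. Thus
\begin{equation}\label{eq:conf}
F(f(\xi))\le\tfrac12\max_iF(\eta^i),
\end{equation}
and the right-hand side is positive if $\xi\ne0$. Taking all $\eta^i=\xi$ shows that $F\circ f\le F$ on $\Omega$.

Suppose that $\xi\in\Omega\setminus\{0\}$ has no witness for the step $M_0$. Then for each $i$ there is $\eta^i\in\Omega$ with $\Phi_i(\eta^i)=\Phi_i(\xi)$ and $F(\eta^i)\le F(f^{M_0}(\xi))\le F(f(\xi))$, where we take $\eta^i=0$ if $\Phi_i(\xi)=0$. This contradicts \eqref{eq:conf}. So $\mathrm P(\ell,M_0)$ holds on $\Omega$, and Lemma~\ref{lem:cert} applies.
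\end{proof}

\section{Sharpness of the Converse}\label{sec:sharp}

Unless stated otherwise, $\omega_i=|\cdot|$ in this section.

\subsection{When no memory is needed}

In the simplest critical case, the linearization decides whether the original conditions of \cite{N} can be met. The numbers $\pi_i$ below are the participation factors of \cite{PVS}.

\begin{theorem}\label{thm:zero}
Let all $n_i=1$. Let \eqref{eq:sys} be ISS and have a practical certificate with memory $0$. Suppose that $f$ is $C^2$ near $0$, and that $B=Df(0)$ has one simple eigenvalue equal to $1$ or $-1$ and all others in the open unit disc. Let $v,w$ be right and left eigenvectors for the critical eigenvalue with $w^\top v=1$, and assume $\pi_i=w_iv_i\ne0$ for all $i$. Then a certificate with memory $0$ exists if and only if all $\pi_i$ are positive.
\end{theorem}

\begin{proof}
Note that $B^k\to vw^\top$ along even $k$.

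Let all $\pi_i$ be positive. After changing the signs of some coordinates, $v$ and $w$ have positive entries. For a large even $M_1$, the Jacobian of $f^{M_1}$ has positive entries near $0$, so $f^{M_1}$ preserves the componentwise order on a small box.

The center manifold theorem \cite[Sec.~2.8]{C} gives a locally invariant $C^1$ curve $c$ with $c(0)=0$ and $c'(0)=v$. Thus $f^{M_1}(c(s))=c(\varphi(s))$ for small $s$, where $\varphi'(0)=1$. The origin is stable and is the only periodic point, so $0<\varphi(s)/s<1$ for small $s\ne0$.

On a small box $N=\{x:c(-s_0)\le x\le c(s_0)\}$, put $F(x)=\max_i|c_i^{-1}(x_i)|$. If $F(x)=s>0$, then
\[
c(\varphi(-s))\le f^{M_1}(x)\le c(\varphi(s)),
\]
so $F(f^{M_1}(x))<s$. An index attaining the maximum in $F(x)$ is therefore a witness, and $\mathrm P(0,M_1)$ holds on $N$. Lemmas~\ref{lem:local} and~\ref{lem:cert} give the certificate.

Conversely, take a certificate with memory $0$ and step $M$. For $s>0$, the set $C=\{x:\max_iW_i(x_i)\le s\}$ is a product of compact neighborhoods of zero, with diameters $d_i$, and $f^M(C)\subset C$. The set $w^\top C$ has diameter $D=\sum_i|w_i|d_i$, and $|x|\le D/\min_i|w_i|$ on $C$.

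Given $\varepsilon>0$, choose a large even multiple $t$ of $M$, and then a small $s$, so that $|f^t(x)-vw^\top x|\le\varepsilon D$ on $C$. Since $f^t(C)\subset C$, we get $d_i\ge(|v_i|-2\varepsilon)D$. Multiply by $|w_i|$, sum over $i$, divide by $D$ and let $\varepsilon\to0$. This gives $\sum_i|\pi_i|\le1=\sum_i\pi_i$, so all $\pi_i$ are positive.
\end{proof}

\begin{example}
Consider
\[
x_i^+=\frac{y}{1+y^2}+u_i,\qquad y=2x_1-x_2,\qquad i=1,2 .
\]
The scalar system $y^+=y/(1+y^2)+2u_1-u_2$ is ISS, and hence so is the network. As $f$ is bounded, $W_i=|x_i|$ is a practical certificate with step $1$. Here $(\pi_1,\pi_2)=(2,-1)$, so the conditions of \cite{N} fail for every $M$. On the other hand, $f_i(\xi)$ determines $f(\xi)$, so \eqref{eq:D1} holds with $L=1$. By Lemmas~\ref{lem:det} and~\ref{lem:cert}, there is a certificate with memory $1$ and step $1$.
\end{example}

\subsection{The optimal generic memory}

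Let $\ell\ge2$. A \emph{blocking path} for $(L,M)$ is a sequence $p_0,\dots,p_T$ in $\R^n$ with strictly decreasing positive norms, together with positive multiples $t_1,\dots,t_\ell\le T-L$ of $M$, such that
\[
(p_{t_i+k})_i=(p_k)_i\qquad\text{for all }i\text{ and }0\le k\le L .
\]

Such paths exist, and positive scaling preserves them. To construct one, fix unit vectors $e_j\in\R^{n_j}$. For $i=0,\dots,\ell$, let the $j$th block of $q^i$ be $e_j$ if $j=i$ and $2^{-i}e_j$ otherwise. Then $|q^i|^2=1+(\ell-1)4^{-i}$ is strictly decreasing in $i$. For $\nu<1$ close to $1$, concatenate the strings $q^i,\nu q^i,\dots,\nu^Lq^i$. Insert points of intermediate norm so that each string starts at a multiple of $M$.

Suppose that a network has a certificate with memory $L$ and step $M$, and that a solution follows a blocking path. Then $z_i(0)=z_i(t_i)$, so \eqref{eq:normal} gives
\[
V(0)\le\max_iV(t_i)\le\max\{\alpha(V(0)),\gamma_u(\norm u)\}.
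\]
Consequently
\begin{equation}\label{eq:block}
\ul\alpha(\omega(p_0))\le\gamma_u(\norm u).
\end{equation}

\begin{theorem}\label{thm:sharp}
Let $\ell\ge2$ and $n_1=\dots=n_\ell$. There is a nonempty open set $\mathcal U\subset\mathcal F$ such that, for every $f\in\mathcal U$, the network $x^+=f(x)+u$ is ISS and has a practical certificate with memory $0$ and step $1$, but has no certificate with memory less than $\ell$, whatever the step. For some $f_*\in\mathcal U$ it has no certificate at all.
\end{theorem}

Since $\mathcal G$ is dense, the least possible memory is exactly $\ell$ on a dense subset of $\mathcal U$.

\begin{proof}
\emph{a) The map $f_*$.} For each pair $(L,M)$, place a blocking path in an open annulus within the unit ball. Choose the annuli disjoint and accumulating only at $0$. Let $S$ be the cyclic block shift, $(Sv)_j=v_{j+1}$, and let $I=[-1,1]^n$.

For each path choose $\varepsilon>0$ so small that the cubes $C_t=p_t+2^{t+1}\varepsilon I$, $t<T$, have disjoint neighborhoods in the annulus on which the maps
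\[
p_t+v\mapsto p_{t+1}+2Sv
\]
strictly reduce the norm. Multiply each map by a smooth cutoff with values in $[0,1]$ that equals $1$ on $C_t$ and is supported in that neighborhood. Let $f_*$ be the sum of all these products. Then $|f_*|\le1$ and $|f_*(x)|<|x|$ for $x\ne0$, so $f_*\in\mathcal F$. Each chosen path is a zero-input solution, and \eqref{eq:block} excludes every certificate.

\emph{b) Nearby maps are stable.} Suppose that $|f(x)-f_*(x)|<\min\{1,|x|-|f_*(x)|\}$ for $x\ne0$. Then $|f|\le2$, so $W_i=|x_i|$ is a practical certificate with step $1$. Also $|x|-|f(x)|$ is bounded below by a $\Kinf$ function of $|x|$. So the norm is a dissipative ISS Lyapunov function, and the network is ISS \cite{JW}.

\emph{c) A robust obstruction.} Let $L=\ell-1$, fix $M$, and put $K=p_0+\varepsilon I$ for the corresponding path. For $f=f_*$, $v\in\varepsilon I$ and $t\in\{0,t_i\}$,
\[
\Phi_i(f^t(p_0+v))=\zeta_i+O_i(2S)^tv .
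\]
Here $\zeta_i=((p_k)_i)_{k\le L}$, and $O_iv=(v_i,2v_{i+1},\dots,2^{\ell-1}v_{i+\ell-1})$, with indices modulo $\ell$, is an invertible map. For general $f$ define
\[
\Psi_{i,t}(v)=(2S)^{-t_i}O_i^{-1}\big(\Phi_i(f^t(p_0+v))-\zeta_i\big).
\]
For $f=f_*$, the map $\Psi_{i,t_i}$ is the identity on $\varepsilon I$, and $\Psi_{i,0}(\varepsilon I)\subset\frac12\varepsilon I$. If $f$ is uniformly close enough to $f_*$ on the cubes $C_t$, then
\[
\Psi_{i,t_i}(v)-v\in\tfrac14\varepsilon I,\qquad\Psi_{i,0}(v)\in\tfrac34\varepsilon I
\]
for all $i$ and $v\in\varepsilon I$. For $v'\in\varepsilon I$, the map $v\mapsto v-\Psi_{i,t_i}(v)+\Psi_{i,0}(v')$ then has a fixed point in $\varepsilon I$ by Brouwer's theorem. Hence $\Phi_i(K)\subset\Phi_i(f^{t_i}(K))$ for all $i$.

Given a certificate with memory $\ell-1$ and step $M$, the positive number $s=\max_i\max_KW_i\circ\Phi_i$ would therefore satisfy $s\le\alpha(s)$, which is impossible. Smaller memories are excluded too, because memory can be increased.

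The cubes form a locally finite family in $\R^n\setminus\{0\}$. So the requirements in b), and in c) for all $M$, hold on an open neighborhood $\mathcal U$ of $f_*$.
\end{proof}

The map $f_*$ shows that Theorem~\ref{thm:main} fails for general continuous networks. The two remaining hypotheses are needed even for rational networks.

\begin{example}\label{ex:limits}
Identify $x=(x_1,x_2)$ and $u\in\R^2$ with complex numbers, and let $h(v)=2v/(1+|v|^2)$. Then $|h|\le1$, and $h$ maps the closed unit disc onto itself.

(a) The network
\[
x^+=h(|x|^2u)\,\frac{|x|^2}{1+|x|^2}\,x
\]
is ISS, since $|x^+|\le|x|^3/(1+|x|^2)$ for every input. Every blocking path, scaled by a sufficiently large factor, is a solution with $\norm u\le1$. This contradicts \eqref{eq:block} as the factor grows, so no certificate exists. The large-signal hypothesis therefore cannot be omitted.

(b) Give subsystem $1$ an additional scalar state $\tau$, keep $\omega_i=|x_i|$, and consider
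\[
x^+=h(\tau u)\,\frac{x}{1+|x|^2},\qquad\tau^+=\tau .
\]
Since $|x^+|\le|x|/(1+|x|^2)\le\frac12$, the network is $\omega$ISS and has a practical certificate. Fix a blocking path, scaled so that $|p_{k+1}|\le|p_k|/(1+|p_k|^2)$. For every $\tau>0$ it is followed by a solution with $\norm u\le1/\tau$. As $\tau$ is constant along solutions, \eqref{eq:block} still applies, and it fails for large $\tau$. So compactness of the target set cannot be omitted.
\end{example}

\section{Applications}\label{sec:app}

\subsection{Networks with bounded nonlinearities}

Recurrent neural networks and Lur'e systems with saturating feedback have the form
\begin{equation}\label{eq:lure}
x^+=Bx+\phi(x,u)+Ju ,
\end{equation}
with matrices $B,J$ and a bounded continuous map $\phi$. If $B$ is stable, the large-signal hypothesis holds automatically.

\begin{corollary}
Let $B$ have spectral radius less than one, let $\phi(0,0)=0$, and let $\phi(\cdot,0)$ be analytic near $0$. Then, for any decomposition of the state, \eqref{eq:lure} is ISS if and only if it has a certificate.
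\end{corollary}

\begin{proof}
For large $M$ and some $c>0$ we have $\omega(x(M))\le\frac14\omega(\xi)+c+c\norm u$. The right-hand side is at most $\max\{\frac34\omega(\xi),3c,3c\norm u\}$, which gives a practical certificate. Continuity and $g(0,0)=0$ give $\K$-boundedness. Apply Corollary~\ref{cor:iff}.
\end{proof}

\subsection{Partial ISS of polynomial networks}

Partial stability leads to $\omega_i(x_i)=|H_ix_i|$, where $H_i$ has full row rank. The target set is then a subspace.

\begin{corollary}
For such $\omega_i$, let $g$ be polynomial of degree at most $d$. If the network is $\omega$ISS and $W_i=\omega_i$ is a practical certificate with step $M$, then there is a certificate with memory $L(n,d)$ and step $M$.
\end{corollary}

\begin{proof}
Let $H=\operatorname{diag}(H_1,\dots,H_\ell)$. By $\K$-boundedness, the polynomial map $y\mapsto Hg(x+y,u)$ is bounded on $\ker H$, and hence constant there. So $e=Hx$ obeys a polynomial network equation of degree at most $d$. That network is ISS and has a practical certificate with memory $0$ and step $M$. Apply Theorem~\ref{thm:main}(ii) to it, and compose the resulting storage functions with $H_i$ in each entry.
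\end{proof}

\subsection{Closed sets without inputs}

In \cite{N}, synchronization, incremental stability and observer convergence are expressed as stability of closed sets for networks without inputs. For rational networks of this kind, no large-signal hypothesis is needed if the requirements on $W_i$ are relaxed.

\begin{corollary}
Let $f$ be rational of degree at most $d$, let the $\omega_i$ be any measurement functions, and let $L=L(n,d)$. Then $\omega(f^k(\xi))\le\beta(\omega(\xi),k)$ for some $\beta\in\mathcal{KL}$ and all $\xi,k$ if and only if there are functions $W_i$ on records and $\ul\rho,\ol\rho\in\Kinf$ such that, for all $i$ and $\xi$,
\begin{gather*}
\ul\rho(\omega_i(\xi_i))\le W_i(\Phi_i(\xi))\le\ol\rho(\omega(\xi)),\\
W_i(\Phi_i(f(\xi)))\le\tfrac12\max_jW_j(\Phi_j(\xi)).
\end{gather*}
\end{corollary}

\begin{proof}
Sufficiency holds with $\beta(s,k)=\ul\rho^{-1}(2^{-k}\ol\rho(s))$. For necessity, note that \eqref{eq:U} uses only the $\mathcal{KL}$ estimate, and that \eqref{eq:D1} was proved on $\R^n$ for every rational $f$ of degree at most $d$. So $W_i(\Phi_i(\xi))=U_i(\xi)$ defines $W_i$ on the image of $\Phi_i$. Extend it by zero.
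\end{proof}

These conditions are weaker than a certificate. The upper bound involves the whole state, and $W_i$ is not claimed to be continuous.

\section{Conclusions and Outlook}\label{sec:concl}

Finite-step small-gain conditions without memory fail for some ISS networks, even rational ones. For compact targets and networks that meet the conditions for large signals, a finite local memory removes this conservatism in the analytic, rational and generic smooth cases of Theorem~\ref{thm:main}. For $\ell\ge2$ subsystems of equal dimension, the optimal generic bound on this memory is $\ell$.

Two questions are left open. Our proof gives no explicit value of $L(n,d)$, and it would be useful to know how the least such bound grows. We have also not determined the optimal generic memory for subsystems of unequal dimensions.

\appendix

We construct the set $\mathcal G$ and prove the property used in case (iii). Call two points \emph{equivalent} if their forward orbits under $f$ meet, and write $[x]$ for the class of $x$. For a finite set $Y\subset\R^n$, let $q(Y)$ be the number of classes that it meets, and put
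\[
D_j(Y)=\#Y-\#\{y_j:y\in Y\}.
\]
This number does not decrease when $Y$ is enlarged. A \emph{$j$-forest} on $Y$ is an acyclic graph whose edges join points with equal $j$th blocks. Counting its components shows that it has at most $D_j(Y)$ edges.

\begin{lemma}\label{lem:gen}
There is a residual set $\mathcal G\subset\mathcal F$ such that, for all $f\in\mathcal G$ and all finite $Y$,
\begin{equation}\label{eq:count}
\textstyle\sum_jn_jD_j(Y)\le n\,q(Y).
\end{equation}
\end{lemma}

\begin{proof}
Let $c_j(Z)$ be the number of distinct nonzero $j$th blocks of points of $Z$. We first show that, for a residual set of maps $f$, every finite $X\subset\R^n\setminus\{0\}$ satisfies
\begin{equation}\label{eq:hall}
n\,\#X\le\textstyle\sum_jn_jc_j(X\cup f(X)).
\end{equation}

Suppose that \eqref{eq:hall} fails for $X=\{x^1,\dots,x^e\}$. List the blocks counted on the right in a vector $v\in\R^b$, so that $b<ne$. Then $x^s=A_sv$ and $f(x^s)=B_sv$ for matrices $A_s,B_s$ with entries in $\{0,1\}$. Choose a closed ball $K\ni v$, with rational center and radius, such that the sets $A_sK$ are pairwise disjoint and avoid $0$. Then
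\[
\Theta_f(v)=\big(f(A_sv)-B_sv\big)_{s=1}^e\in\R^{ne}
\]
has a zero in $K$.

There are countably many data $(A_s,B_s,K)$ of this kind. For each, the set of $f$ with $0\notin\Theta_f(K)$ is open. It is also dense. Indeed, $\Theta_f(K)$ has measure zero because $b<ne$, so there are arbitrarily small vectors $(\delta_1,\dots,\delta_e)$ outside it. Take smooth cutoffs $\phi_s$ with disjoint compact supports in $\R^n\setminus\{0\}$ and $\phi_s=1$ on $A_sK$. Then $f-\sum_s\phi_s\delta_s$ belongs to the set. Let $\mathcal G$ be the intersection of these open dense sets.

Now let $f\in\mathcal G$ and $q=q(Y)$. Finitely many equivalent points have a common point on their forward orbits. So, after adding $0$ and finitely many iterates to $Y$, all but at most $q$ points of $Y$ are mapped into $Y$. Let $X$ consist of the nonzero points of $Y$ that are mapped into $Y$. Then $\#X\ge\#Y-1-q$ and $c_j(X\cup f(X))\le\#Y-1-D_j(Y)$. Thus \eqref{eq:hall} gives $\sum_jn_jD_j(Y)\le nq$ for the enlarged set, and hence for the original one.
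\end{proof}

\begin{lemma}\label{lem:exc}
Let $f\in\mathcal G$ have no nonzero periodic point, and let $L=\ell$. Let $(\xi,\eta^1,\dots,\eta^\ell)$ and $(\tilde\xi,\tilde\eta^1,\dots,\tilde\eta^\ell)$ be exceptional configurations, possibly equal. Then $f^L(\tilde\eta^i)\ne f^t(\xi)$ for all $i$ and all $t>L$.
\end{lemma}

\begin{proof}
\emph{a) One configuration.} We claim that, for each $j$, the $\ell+1$ pairs
\[
\{f^k(\xi),f^k(\eta^j)\},\qquad0\le k\le L,
\]
form a $j$-forest $T_j$. The points $f^k(\xi)$ are nonzero and distinct, and the two members of each pair differ. Suppose that $f^a(\eta^j)=f^b(\xi)$ with $a,b\le L$. If $a<b$, then $y^j=f^{b-a}(y)$. If $a>b$, then $y=f^{a-b}(y^j)$. Both kinds of coincidence together would make $y$ periodic. Hence, in increasing or in decreasing order of $k$, each pair brings the new vertex $f^k(\xi)$. This proves the claim.

Apply \eqref{eq:count} to the vertices of all the $T_j$. Since each $D_j\ge\ell+1$, the classes $[\xi],[\eta^1],\dots,[\eta^\ell]$ are distinct. Applying \eqref{eq:count} to the vertices of $T_i$ alone gives
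\begin{equation}\label{eq:ni}
(\ell+1)n_i\le2n .
\end{equation}

\emph{b) Two configurations.} Let $\tilde T_j$ be the forests of the second configuration, and let $Y$ be the vertex set of all $T_j$ and $\tilde T_j$. Suppose that $f^L(\tilde\eta^i)=f^t(\xi)$ with $t>L$. Then $[\xi]=[\tilde\eta^i]$, so $q(Y)\le2\ell+1$.

For $j\ne i$, the class $[\xi]$ differs from $[\eta^j]$, $[\tilde\xi]$ and $[\tilde\eta^j]$. Each edge of $T_j$, when added to $\tilde T_j$, therefore brings a new vertex $f^k(\xi)$. Hence $D_j(Y)\ge2\ell+2$.

If $[\tilde\xi]\ne[\eta^i]$, then each edge of $\tilde T_i$, when added to $T_i$, brings a new vertex $f^k(\tilde\xi)$. So also $D_i(Y)\ge2\ell+2$, which contradicts \eqref{eq:count}.

If $[\tilde\xi]=[\eta^i]$, then $q(Y)\le2\ell$. The point $f^t(\xi)$ is not a vertex of $T_i$, because it is not in $[\eta^i]$ and no $f^k(\xi)$ with $k\le L$ is periodic. Adding the edge $\{f^L(\tilde\xi),f^t(\xi)\}$ of $\tilde T_i$ to $T_i$ gives $D_i(Y)\ge\ell+2$. Now \eqref{eq:count} yields
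\[
(2\ell+2)(n-n_i)+(\ell+2)n_i\le2\ell n ,
\]
that is, $2n\le\ell n_i$. This contradicts \eqref{eq:ni}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{DRW} S.~Dashkovskiy, B.~S. R\"uffer, and F.~R. Wirth, ``Small gain theorems for large scale systems and construction of ISS Lyapunov functions,'' \emph{SIAM J. Control Optim.}, vol.~48, 2010.
\bibitem{AP} D.~Aeyels and J.~Peuteman, ``A new asymptotic stability criterion for nonlinear time-variant differential equations,'' \emph{IEEE Trans. Autom. Control}, vol.~43, 1998.
\bibitem{GL} R.~H. Gielen and M.~Lazar, ``On stability analysis methods for large-scale discrete-time systems,'' \emph{Automatica}, vol.~55, 2015.
\bibitem{GLW} R.~Geiselhart, M.~Lazar, and F.~R. Wirth, ``A relaxed small-gain theorem for interconnected discrete-time systems,'' \emph{IEEE Trans. Autom. Control}, vol.~60, 2015.
\bibitem{GW} R.~Geiselhart and F.~R. Wirth, ``Relaxed ISS small-gain theorems for discrete-time systems,'' \emph{SIAM J. Control Optim.}, vol.~54, 2016.
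\bibitem{N} N.~Noroozi, R.~Geiselhart, L.~Gr\"une, B.~S. R\"uffer, and F.~R. Wirth, ``Non-conservative discrete-time ISS small-gain conditions for closed sets,'' \emph{IEEE Trans. Autom. Control}, vol.~63, 2018; arXiv:1612.03710.
\bibitem{NMW} N.~Noroozi, A.~Mironchenko, and F.~R. Wirth, ``A relaxed small-gain theorem for infinite networks,'' arXiv:2011.10876, 2020.
\bibitem{NS} N.~Noroozi and M.~Sharifi, ``Distributed model predictive control via finite-step control Lyapunov functions,'' arXiv:2608.22382, 2026.
\bibitem{RP} S.~Rubaiyat and J.~I. Poveda, ``Fixed-time ISS for interconnected discrete-time systems, Part II: Finite-horizon Lyapunov functions,'' arXiv:2610.00660, 2026.
\bibitem{AhP} A.~A. Ahmadi and P.~A. Parrilo, ``Non-monotonic Lyapunov functions for stability of discrete time nonlinear and switched systems,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2008.
\bibitem{WT} J.~C. Willems and K.~Takaba, ``Dissipativity and stability of interconnections,'' \emph{Int. J. Robust Nonlinear Control}, vol.~17, 2007.
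\bibitem{S79} E.~D. Sontag, ``On the observability of polynomial systems, I: Finite-time problems,'' \emph{SIAM J. Control Optim.}, vol.~17, 1979.
\bibitem{T} F.~Takens, ``Detecting strange attractors in turbulence,'' in \emph{Lecture Notes in Mathematics}, vol.~898. Springer, 1981.
\bibitem{A} D.~Aeyels, ``Generic observability of differentiable systems,'' \emph{SIAM J. Control Optim.}, vol.~19, 1981.
\bibitem{H} M.~W. Hirsch, \emph{Differential Topology}. Springer, 1976.
\bibitem{R} B.~S. R\"uffer, ``Monotone inequalities, dynamical systems, and paths in the positive orthant of Euclidean $n$-space,'' \emph{Positivity}, vol.~14, 2010.
\bibitem{S98} E.~D. Sontag, ``Comments on integral variants of ISS,'' \emph{Syst. Control Lett.}, vol.~34, 1998.
\bibitem{KT} C.~M. Kellett and A.~R. Teel, ``Smooth Lyapunov functions and robustness of stability for difference inclusions,'' \emph{Syst. Control Lett.}, vol.~52, 2004.
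\bibitem{F} J.~Frisch, ``Points de platitude d'un morphisme d'espaces analytiques complexes,'' \emph{Invent. Math.}, vol.~4, 1967.
\bibitem{GST} R.~Goebel, R.~G. Sanfelice, and A.~R. Teel, \emph{Hybrid Dynamical Systems}. Princeton Univ. Press, 2012.
\bibitem{PVS} I.~J. P\'erez-Arriaga, G.~C. Verghese, and F.~C. Schweppe, ``Selective modal analysis with applications to electric power systems, Part I,'' \emph{IEEE Trans. Power App. Syst.}, vol.~101, 1982.
\bibitem{C} J.~Carr, \emph{Applications of Centre Manifold Theory}. Springer, 1981.
\bibitem{JW} Z.-P. Jiang and Y.~Wang, ``Input-to-state stability for discrete-time nonlinear systems,'' \emph{Automatica}, vol.~37, 2001.
\end{thebibliography}

\end{document}
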